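# Detection limits for a strong variant in genetic pathway analysis

Claude

*Autonomous unpublished manuscript*

## Summary

Pathway tests often add a screening term to a sum of squared marginal statistics, so that one strong variant is enough for rejection. The existing guarantee requires the squared standardized effect of that variant to be of larger order than $s\log p$, where $s$ of the $p$ variants are causal. We determine how far any test can lower this requirement in fixed-design Gaussian regression, when $p$ is proportional to the sample size and $s$ grows polynomially in $p$ with exponent below $1/2$. Suppose that the linkage disequilibrium matrix has largest eigenvalue at most $L$, and that its causal submatrix has eigenvalues in a fixed interval $[\lambda_-,\lambda_+]$ with $0<\lambda_-<1<\lambda_+$. For $L$ between a sufficiently large constant and $p$, the detection threshold on the least favourable real-valued design is of exact order

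$$
\frac{s(\log L)^{1+\omega}}{(\log p)^{\omega}},\qquad \omega=2\log_2\frac{\lambda_+^{1/2}+\lambda_-^{1/2}}{\lambda_+^{1/2}-\lambda_-^{1/2}}.
$$

The order $s\log p$ is therefore optimal when $L$ is a power of $p$. When $L$ is bounded it can be improved, but only to $s/(\log p)^{\omega}$. The test attaining the bound does not need the error variance, but it is not computationally efficient.

*Some key words:* Chebyshev polynomial; Genetic pathway analysis; Linkage disequilibrium; Minimax testing; Power enhancement; Signal cancellation.

## 1. Introduction

A genetic pathway may affect a trait through many small effects or through a few large ones. Quadratic statistics suit the first situation (Wu et al., 2011), and maxima of single-variant statistics suit the second (Conneely & Boehnke, 2007). Liu et al. (2019) combined the two, using the power-enhancement principle of Fan et al. (2015), for fixed designs in which the number of variants $p$ is proportional to the sample size $n$. Their Theorem 3 shows that the combined test detects a pathway whose largest squared standardized effect is of larger order than $s\log p$, where $s$ is the number of causal variants. The linkage disequilibrium matrix may be singular. Its largest eigenvalue must be $o(p^{1/2})$, but only its causal submatrix has to be well conditioned.

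The factor $s$ in this guarantee is large, since $\log p$ suffices for uncorrelated variants. It allows for the possibility that other causal variants cancel the marginal effect of the strong one. Such cancellation is a known weakness of marginal regression (Wasserman & Roeder, 2009; Genovese et al., 2009), and screening small connected sets of variables can overcome it when the correlation matrix is sparse (Jin et al., 2014). One might therefore expect a better test to remove the factor, at least when the largest eigenvalue is bounded.

Existing lower bounds do not decide the question. Detection boundaries are known for weakly correlated designs (Arias-Castro et al., 2011), for decaying correlations (Hall & Jin, 2010) and for random designs with independent entries (Ingster et al., 2010; Carpentier et al., 2020). Verzelen (2012) treated least favourable fixed designs, with separation measured by the Euclidean norm of the mean. The hard alternatives in this literature spread the signal over many small coefficients, so they do not show that a dominant coefficient can be hidden. Chen et al. (2026) proved a lower bound for recovery in the supremum norm, but with noise chosen adversarially given the design. In the present problem the noise is independent and Gaussian, and the whole signal must be indistinguishable from zero.

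In this paper we find the detection threshold up to constant factors, for polynomial sparsity with exponent below $1/2$. We first construct a design in which the effect of one variant is passed down a tree until no test can find it. We then construct a test that matches this lower bound on every design with the same spectral bound $L$. The two arguments identify the same trade-off. Hiding a strong effect takes about $\log_2(\log p/\log L)$ rounds of cancellation, and each round costs a fixed factor determined by the condition number of the causal variants.

## 2. Methods

### 2.1. Model and hypotheses

Consider the model

$$
y=X\alpha+G\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$

where $X$ is a fixed $n\times d$ covariate matrix of rank $d$ and $G$ is a fixed real $n\times p$ matrix. Let $P_X=I_n-X(X^{\mathrm T}X)^{-1}X^{\mathrm T}$, and let $D$ be diagonal with entries $G_j^{\mathrm T}P_XG_j>0$. Define

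$$
H=P_XGD^{-1/2},\qquad \Sigma=H^{\mathrm T}H,\qquad \theta=D^{1/2}\beta/\sigma,\qquad b=H^{\mathrm T}y.
$$

The linkage disequilibrium matrix $\Sigma$ has unit diagonal, and the marginal statistics satisfy $b/\sigma\sim N(\Sigma\theta,\Sigma)$. Thus $\theta_j$ is the expected $z$-score that variant $j$ would have if it were the only causal variant.

We fix $d$, $0<\lambda_-<1<\lambda_+$ and $0<\xi_1\le\xi_2<1/2$. Unless stated otherwise, we assume that as $n\to\infty$,

$$
p/n\to\gamma\in(0,\infty),\qquad p^{\xi_1}\le s\le p^{\xi_2}. \tag{1}
$$

The letters $c$ and $C$ denote positive constants that depend only on these fixed quantities and may change between lines. Inequalities are understood to hold for large $n$.

Call a set $S$ of variants admissible if $|S|\le s$ and

$$
\lambda_-\le\lambda_{\min}(\Sigma_{SS})\le\lambda_{\max}(\Sigma_{SS})\le\lambda_+. \tag{2}
$$

Let $\Theta(r)$ be the set of $\theta$ with admissible support and $\max_j\theta_j^2\ge r$. The risk of a test $\phi$ of $H_0:\beta=0$ is

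$$
\operatorname{Risk}(\phi,r)=\sup_{\alpha,\sigma}\operatorname{pr}_0(\phi=1)+\sup_{\alpha,\sigma,\,\theta\in\Theta(r)}\operatorname{pr}_\theta(\phi=0).
$$

Finally, put

$$
a_\pm=\frac{\lambda_+^{1/2}\pm\lambda_-^{1/2}}2,\qquad q=\frac{a_+}{a_-},\qquad \omega=2\log_2q,\qquad \psi=\frac{s(\log L)^{1+\omega}}{(\log p)^\omega}.
$$

The statistic of Liu et al. (2019) is $T=T_{\mathrm H}+T_0$. Here $T_{\mathrm H}$ is the standardized quadratic form $y^{\mathrm T}A_1y$, with $A_1=HH^{\mathrm T}-p(n-d)^{-1}P_X$. The term $T_0$ is zero unless $\max_j|b_j|/\hat\sigma>\delta_p$, in which case it forces rejection. The estimator $\hat\sigma$ is assumed consistent, and $\delta_p^2/\log p\to\infty$ arbitrarily slowly. Their assumptions on the design and the support all hold if (2) holds, $\|\Sigma\|_2=o(p^{1/2})$, and

$$
p^{-1}\|\Sigma\|_{\mathrm F}^2\ge\gamma+1,\qquad \lambda_{\min}(n^{-1}G_S^{\mathrm T}A_1G_S)\ge\lambda_-,\qquad \lambda_{\max}(n^{-1}G_S^{\mathrm T}G_S)\le\lambda_+. \tag{3}
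$$

### 2.2. Masking of a strong variant

Our design is indexed by a tree, with the strong variant at the root. Each level cancels the signal received from above and passes it to randomly chosen children. Routing the signal through a Hadamard matrix allows a choice among arbitrarily many children while keeping $\|\Sigma\|_2$ bounded. The following lemma records the properties of this design.

**Lemma 1.** *There is a constant $C_*\ge1$ with the following property. Let $J\ge0$ and $N\ge2$ be integers, let $u_0,\ldots,u_J\in\{1,2,4,\ldots\}$ have product $K$, and let $\mu>0$. If $C_*2^JK^2N\le p$, then there exist a design with $\|\Sigma\|_2\le C_*N$ and a prior on $\theta$ such that:*

*(i) every support $S$ satisfies (2), (3) and $|S|\le C_*K\{1+\sum_{h=1}^Ju_h/(u_0\cdots u_{h-1})\}$;*

*(ii) every $\theta$ satisfies $\|\theta\|_\infty^2\ge\mu^2Kq^{-2J}/C_*$, $\|H\theta\|_2^2=\mu^2K$ and $\|\Sigma\theta\|_\infty\le C_*\mu$;*

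*(iii) if $\chi_0=\{1+(e^{\mu^2}-1)/N\}^{u_0}-1\le1$, then the chi-squared divergence of the mixture distribution of $y$ from the null distribution with the same $\alpha$ and $\sigma$ is at most $(2/3)^J\chi_0$.*

Each level costs a factor $q^2$ in (ii), so the tree should be shallow. By (i), the support has size $O(K)$ only if $u_h$ is at most of order $u_0\cdots u_{h-1}$. This product can therefore be roughly squared at each level, which leads to the following result.

**Theorem 1.** *Assume (1). There are constants $L_0$ and $c$ such that, for every sequence $L\in[L_0,p]$ and every $X$, some sequence of designs with $\|\Sigma\|_2\le L$ satisfies*

$$
\inf_\phi\operatorname{Risk}(\phi,c\psi)\to1.
$$

*These designs have $\|\Sigma\|_2=o(p^{1/2})$. The conclusion remains true if $\alpha$ and $\sigma$ are known and the alternative is restricted to supports satisfying (3).*

Taking $L=p^{1/4}$ gives $\psi\asymp s\log p$. Under (1), the condition in Theorem 3 of Liu et al. (2019) therefore cannot be weakened by any test, apart from the slowly diverging factor in $\delta_p$.

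### 2.3. A test based on nested neighbourhoods

Let $m=\Sigma\theta$ be the vector of marginal effects and $e_j$ the $j$th coordinate vector. For $j$ in the support $S$,

$$
\theta_j=w^{\mathrm T}m_S,\qquad w=\Sigma_{SS}^{-1}e_j. \tag{4}
$$

A large $\theta_j$ thus forces large marginal effects on the coordinates that carry $w$. These coordinates depend on the unknown $S$. The next lemma shows that they are nevertheless covered by a few sets from lists that depend only on the design.

Let $\Lambda=C_0L$, where $L\ge2$ and $C_0\ge64$ is a sufficiently large constant. For $h\ge0$ define

$$
R_h=s^{2^{-h-1}},\qquad \Gamma_h=\prod_{i=1}^h\max\{1,\Lambda^{8(h-i+1)}/R_i\},\qquad Y_h=\log(\Lambda^3\Gamma_hR_h).
$$

**Lemma 2.** *Suppose that $\|\Sigma\|_2\le L$. For each $h\ge0$ there are families $\mathcal C_{h,l}$ $(l=0,\ldots,h)$ of sets of variants, and numbers $Q_{h,l}\ge\log p$ and $M_{h,l}$, with $\log|\mathcal C_{h,l}|\le Q_{h,l}$ and $|V|\le M_{h,l}$ for $V\in\mathcal C_{h,l}$, such that:*

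*(i) for every admissible $S$ and $j\in S$, one can choose a set from each family so that the union $U$ of these sets satisfies $\|(\Sigma_{SS}^{-1}e_j)_{S\setminus U}\|_2\le Cq^{-h}$;*

*(ii) the following bounds hold:*

$$
\sum_{l=0}^h(LQ_{h,l}M_{h,l})^{1/2}\le s\left(\frac{Y_h\Gamma_h\Lambda^{30}}{R_h}\right)^{1/2},\qquad \sum_{l=0}^hLQ_{h,l}\le(h+1)L\log p+\frac{sY_h}{R_h^{1/2}}.
$$

*Remark 1.* For banded matrices, the decay rate $q^{-h}$ in (i) is due to Demko et al. (1984), whose use of polynomial approximation we follow. Lemma 2 needs no banding, sparsity or ordering of the variants. Covering many unknown sets by a short list of containers is an idea from combinatorics (Kleitman & Winston, 1982). Our lists are built from restricted linkage disequilibrium scores (Bulik-Sullivan et al., 2015) and the dual Sudakov inequality.

To define the test, put

$$
\zeta_n=(n^{-1}\log p)^{1/2},\qquad \tilde\sigma=(1+\zeta_n)\{y^{\mathrm T}P_Xy/(n-d)\}^{1/2},\qquad z=b/\tilde\sigma.
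$$

We use thresholded sums of squares, in the spirit of Fan (1996):

$$
F_{V,\tau}(z)=\Big\{\sum_{k\in V}(|z_k|-\tau)_+^2\Big\}^{1/2},\qquad \nu_\tau=E(|Z|-\tau)_+^2,\quad Z\sim N(0,1).
$$

The test $\phi^*$ rejects whenever $\|z\|_\infty>2(\log p)^{1/2}$. If $R_0<\Lambda^{60}$, this is its only rejection rule. Otherwise, let $h_0$ be the largest $h$ with $R_h\ge\Lambda^{60}$, and set

$$
h_1=h_0+\lceil\log_q\log p\rceil,\qquad \tau_h=18(h-h_0)_+(\log\Lambda)^{1/2}.
$$

Then $\phi^*$ also rejects if, for some $0\le l\le h\le h_1$ and $V\in\mathcal C_{h,l}$,

$$
F_{V,\tau_h}(z)>(|V|\nu_{\tau_h})^{1/2}+2(LQ_{h,l})^{1/2}. \tag{5}
$$

The test uses $s$, $L$ and $\lambda_\pm$, but not $\alpha$ or $\sigma$.

### 2.4. Power analysis

The next theorem shows that no design is harder than that of Theorem 1 by more than a constant factor.

**Theorem 2.** *Assume (1). There is a constant $C$ such that, for every sequence $L\in[2,p]$ and every sequence of designs with $\|\Sigma\|_2\le L$,*

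$$
\operatorname{Risk}(\phi^*,C\psi)\to0.
$$

Theorems 1 and 2 together identify $\psi$ as the detection threshold on the least favourable design for $L_0\le L\le p$. For example, if $L\ge L_0$ is fixed and $[\lambda_-,\lambda_+]=[1/3,3]$, then $q=2$ and the threshold is of order $s/(\log p)^2$.

*Remark 2.* For bounded $L$, the statistic $T$ does not attain this threshold. Apply Lemma 1 with $J=0$, $N=2$, $K\asymp s$ and $\mu^2=\log p$, so that $\|\theta\|_\infty^2\ge cs\log p$. The marginal effects are $O\{(\log p)^{1/2}\}$, so $T_0=0$ with probability tending to one. Since $\|A_1\|_2=O(1)$, the signal changes $y^{\mathrm T}A_1y/\sigma^2$ by $O_{\mathrm p}(s\log p)$, while $\|A_1\|_{\mathrm F}\ge cp^{1/2}$ by (3). Hence the power of $T$ tends to its nominal level.

*Remark 3.* If $s\ge p^\xi$ with $\xi>1/2$, $L\ge L_0$ and $\sigma$ is known, then the threshold is $p^{1/2}$. The statistic $y^{\mathrm T}P_Xy$ succeeds when $r/p^{1/2}\to\infty$, because $\|H\theta\|_2^2\ge\lambda_-r$. For the converse we use Lemma 1, which places no restriction on $s$. Fix $J$ with $1/2+1/(2J)<\xi$, and take $N=2$, $u_0=1$ and $u_1=\cdots=u_J=u$, with $u$ as large as the lemma permits. Then $K\asymp p^{1/2}$ and $|S|=O(Ku)=o(s)$. Letting $\mu\to0$ shows that the minimax risk tends to one whenever $r=o(p^{1/2})$.

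### 2.5. Incorporating decay of linkage disequilibrium

Liu et al. (2019) motivated their spectral condition by correlations that decay geometrically along the genome. For a strong variant, the two assumptions have very different consequences. The following is a standard consequence of the weighting argument of Combes & Thomas (1973), and is included for comparison.

**Lemma 3.** *Suppose that $|\Sigma_{jk}|\le c_0\rho^{|j-k|}$ with $0<\rho<1$, and that $\lambda_{\min}(\Sigma_{SS})\ge\lambda_-$ on the support $S$ of $\theta$. Then $\|\theta\|_\infty\le C'\|\Sigma\theta\|_\infty$, where $C'$ depends only on $c_0$, $\rho$ and $\lambda_-$.*

Under geometric decay, the screening term $T_0$ therefore detects a standardized effect exceeding a constant multiple of $\delta_p$, whatever the value of $s$. Theorem 1 shows that this conclusion fails for every test if decay is replaced by a constant bound $L\ge L_0$ on the spectrum.

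## 3. Discussion

Under spectral assumptions alone, and in the regime (1), a variant with standardized effect $s^{1/2-o(1)}$ can be invisible to every test of its pathway. A polynomial improvement on the guarantee of Liu et al. (2019) must come from further assumptions, such as the decay used in § 2.5.

Our results concern the least favourable real-valued design, and we do not claim that the tree design resembles human genotypes. It also contains small sets of linearly dependent columns, which the assumptions allow because (2) constrains only the causal set. We have not determined the threshold when (2) is imposed on all sets of $s$ variants. Finally, the lists scanned by $\phi^*$ can have superpolynomial size, and we do not know whether a polynomial-time test attains $\psi$ for bounded $L$.

## Supplementary material

### S1. Proof of Lemma 1

*The tree.* The root has height $J$ and the leaves have height $-1$. A node of height $h\ge0$ has $u_h$ groups of children, and each group has $t_h$ slots. For $h\ge1$, a group has $t_h=2u_h$ slots and the same number of children. For $h=0$, it has $t_0=1$ slot and $N$ children.

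Take an orthonormal family consisting of a vector $e_z$ for each leaf $z$ and a vector $f_l$ for each slot $l$. For a node $x$ of height $h\ge0$, let $e_x=(u_ht_h)^{-1/2}\sum_lf_l$, where the sum is over the slots of $x$. The vectors $e_x$, over all nodes, are orthonormal. We form three kinds of column.

(a) The root contributes the column $a_+e_{\mathrm{root}}$.

(b) Consider a group belonging to a node of height $h\ge1$, with children $z_1,\ldots,z_t$ and slots labelled $1,\ldots,t$, where $t=t_h$. Let $W$ be a $t\times t$ Hadamard matrix and put $o_l=t^{-1/2}\sum_kW_{kl}e_{z_k}$. Slot $l$ contributes the two columns $-a_-f_l\pm a_+o_l$.

(c) A group belonging to a node of height $0$, with slot $l$, contributes the column $-a_-f_l+a_+e_z$ for each of its $N$ leaves $z$.

Write the resulting matrix as $-a_-H_-+a_+H_+$. The nonzero columns of $H_-$ come from an orthonormal family, with each member used at most $N$ times. Up to sign, the columns of $H_+$ come from an orthonormal family, with each member used at most twice. The Gram matrix therefore has norm at most $(a_-N^{1/2}+a_+2^{1/2})^2\le\lambda_+N$.

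There are $n_0=2^J(K/u_0)^2$ nodes of height $0$, and at most $2n_0$ nodes that are not leaves. Hence there are at most $4n_0+n_0u_0N\le3\cdot2^JK^2N$ columns.

*The prior.* The root is active. Each active node activates one child in each of its groups, uniformly and independently. The root column is causal, and so is the column of each active leaf. If $z_k$ is activated in a group of kind (b), then the $t$ columns $-a_-f_l+W_{kl}a_+o_l$ are causal. The number of causal columns is

$$
1+\sum_{h=0}^Jt_hu_h\cdots u_J=1+K+2K\sum_{h=1}^J\frac{u_h}{u_0\cdots u_{h-1}}.
$$

At most one column per slot is causal. On the causal set, $H_+$ therefore has orthonormal columns and $H_-$ has norm at most one. The singular values of the causal submatrix lie in $[a_+-a_-,a_++a_-]=[\lambda_-^{1/2},\lambda_+^{1/2}]$.

Since $\sum_lW_{kl}o_l=t^{1/2}e_{z_k}$, the causal columns in the slots of an active node $x$ of height $h$ add up to

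$$
-a_-(u_ht_h)^{1/2}e_x+a_+t_h^{1/2}\sum_ze_z,
$$

where $z$ runs over the active children of $x$. Put $\mu_{-1}=\mu$ and $\mu_h=\mu_{h-1}u_h^{1/2}/q$, and give each of these columns the coefficient $\mu_{h-1}/(a_+t_h^{1/2})$. Their contribution to the mean is then $-\mu_he_x+\mu_{h-1}\sum_ze_z$. Give the root column the coefficient

$$
\mu_J/a_+=\mu K^{1/2}q^{-J-1}/a_+.
$$

The contributions telescope, and the mean is $\mu\sum_ze_z$, summed over the $K$ active leaves. Its inner product with each column is either $0$ or $a_+\mu$.

*The divergence.* We use the usual second-moment calculation; see Arias-Castro et al. (2008) for its use on trees. If $\Omega$ is the number of leaves active in both of two independent draws, then the chi-squared divergence is $E\exp(\mu^2\Omega)-1$.

Let $\chi_h$ be the corresponding quantity for the subtree below a node of height $h$ that is active in both draws. Then $\chi_0$ is as in the statement. For $h\ge1$, the two draws choose the same child in a given group with probability $1/(2u_h)$. So, if $\chi_{h-1}\le1$,

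$$
\chi_h=\{1+\chi_{h-1}/(2u_h)\}^{u_h}-1\le e^{\chi_{h-1}/2}-1\le2\chi_{h-1}/3.
$$

This gives (iii).

*Normalization.* Each column $v$ has squared norm $a_+^2$ or $a_+^2+a_-^2$. Since $\lambda_-<1<\lambda_+$, we can fix an integer $N_1\ge2$ such that $\lambda_v=(N_1-\|v\|_2^2)/(N_1-1)$ lies in $[\lambda_-,\lambda_+]$ in both cases.

Replace $v$ by the $N_1$ columns $N_1^{-1/2}v+v_i'$. Here the $v_i'$ lie in a new subspace orthogonal to everything else, and have Gram matrix $\lambda_v(I-11^{\mathrm T}/N_1)$. The new columns have unit norm and add up to $N_1^{1/2}v$. Giving each of them $N_1^{-1/2}$ times the old coefficient leaves the mean unchanged. For any set of old columns, the new Gram matrix is orthogonally similar to the direct sum of the old one and a diagonal matrix with entries $\lambda_v$. Both spectral bounds are therefore preserved.

*Completion of the design.* Fix an integer $N_2\ge(\gamma+2)/\lambda_-$. Add orthonormal columns, orthogonal to all the others, until there are $\lceil p/N_2\rceil$ columns; for large $C_*$, at least one is added. Repeat every column $N_2$ times, and delete copies of an added column to leave exactly $p$. Each causal coefficient is assigned to a single copy.

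The rank is at most $\lceil p/N_2\rceil\le n-d$, so the columns embed isometrically in the range of $P_X$. Call the resulting matrix $H$, and let $G=n^{1/2}H$. Then $D=nI$, $\|\Sigma\|_2\le N_2\lambda_+N$ and $n^{-1}G_S^{\mathrm T}G_S=\Sigma_{SS}$. Also $\|\Sigma\|_{\mathrm F}^2\ge p^2/\operatorname{rank}(\Sigma)\ge(\gamma+1)p$. Finally, $HH^{\mathrm T}\succeq N_2H_SH_S^{\mathrm T}$ gives

$$
n^{-1}G_S^{\mathrm T}A_1G_S\succeq N_2\Sigma_{SS}^2-(\gamma+1)\Sigma_{SS}\succeq\lambda_-I.
$$

This proves (3), and (i) and (ii) follow for sufficiently large $C_*$. ∎

### S2. Proof of Theorem 1

Let $L_0=8C_*$. Let $\ell$ and $K$ be the largest powers of two such that

$$
C_*\ell^3\le\min(L,p^{1/2-\xi_2}),\qquad 5C_*K\le s.
$$

Then $\ell\ge2$, $\log\ell\ge c\log L$ and $K\ge cs$. In Lemma 1, take

$$
N=\ell^3,\qquad\mu^2=\log\ell,\qquad u_0=\ell,\qquad u_h=2\ell^{2^{h-1}}\quad(h\ge1),
$$

so that $u_0\cdots u_h=2^h\ell^{2^h}$. Let $J$ be the first index at which this product is at least $K$, and reduce $u_J$ to make the product equal to $K$. Minimality of $J$ gives $2^J\le2\log p/\log\ell$.

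We have $C_*2^JK^2N\le Cp^{1/2+\xi_2}\log p=o(p)$, so the lemma applies, and $\|\Sigma\|_2\le\min(L,p^{1/2-\xi_2})$. Since $u_h/(u_0\cdots u_{h-1})\le2^{2-h}$, every support has size at most $5C_*K\le s$. Since $q^{2J}=(2^J)^\omega$,

$$
\|\theta\|_\infty^2\ge cs\log\ell\,(\log\ell/\log p)^\omega\ge c\psi.
$$

Moreover, $\chi_0\le e^{1/\ell}-1\le2/\ell\le1$, so the divergence is at most $(2/\ell)(2/3)^J$. This tends to zero, because $2^J\ell^{2^J}\ge K\to\infty$ forces $\max(\ell,J)\to\infty$. The total variation distance between the mixture and the null distribution therefore tends to zero, and the minimax risk tends to one. ∎

### S3. Proof of Lemma 2

We use two facts. The first is the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986; Ledoux & Talagrand, 1991, § 3.3). Let $\|\cdot\|_*$ be a seminorm on a Euclidean space, $Z$ a standard normal vector in that space, and $\eta>0$. Then the Euclidean unit ball contains an $\eta$-net of itself for $\|\cdot\|_*$ whose log-cardinality is at most $C(E\|Z\|_*/\eta)^2$, with $C$ absolute.

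Second, if $Z'$ is a centred Gaussian vector whose coordinate variances are at most $\bar v$ and have sum at most $\bar vM$, then

$$
E\max_{|S'|\le s}\|Z'_{S'}\|_2^2\le Cs\bar v\log(e+M/s). \tag{6}
$$

Indeed, for $x>0$ the left-hand side is at most $sx\bar v+\sum_kE\{(Z_k')^2-x\bar v\}_+\le sx\bar v+C\bar vMe^{-x/4}$, and we take $x=4\log(e+M/s)$.

*Construction.* For a set $V$ and $t\ge L$, define

$$
\mathcal N_t(V)=\Big\{k:\sum_{k'\in V}\Sigma_{kk'}^2\ge L/t\Big\}.
$$

Since $\Sigma$ has unit diagonal and $\Sigma^2\preceq L\Sigma$, each of its columns has squared norm at most $L$. Hence $V\subseteq\mathcal N_t(V)$ and $|\mathcal N_t(V)|\le t|V|$.

Fix $h$, and omit it from the subscripts of $\Gamma$, $Y$, $Q$ and $M$. Put

$$
k_i=h-i+1,\qquad\eta_i=(6q)^{-k_i},\qquad g_i=\max(R_i\Lambda^{-k_i},\Lambda^{7k_i}),\qquad t_{i,l}=8^{i-l}g_i.
$$

We construct sets $V_{i,l}$ for $0\le l\le i\le h$ by a sequence of choices, and write $U_i=\bigcup_{l\le i}V_{i,l}$. At step $0$, choose a variant $j$ and set $V_{0,0}=\{j\}$.

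At step $i\ge1$, first set $V_{i,l}=\mathcal N_{t_{i,l}}(V_{i-1,l})$ for $l<i$, and let $O_i$ be the complement of the union of these sets. On vectors supported in $U_{i-1}$, define the seminorm

$$
\|x\|_*=\max\{\|(\Sigma x)_{S'}\|_2:S'\subseteq O_i,\ |S'|\le s\}.
$$

Fix a smallest $\eta_i$-net of the Euclidean unit ball for this seminorm, with points in the ball. Choose a point $\hat x$ of the net, and set

$$
V_{i,i}=\{k:|(\Sigma\hat x)_k|>\eta_is^{-1/2}\}.
$$

Let $\mathcal C_{h,l}$ consist of all the sets $V_{h,l}$ obtainable in this way. Each $V_{h,l}$ is determined by the choices made at steps $0,\ldots,l$.

*Sizes of the sets.* For $C_0\ge6q$, we have $|V_{l,l}|\le sL^2/\eta_l^2\le s\Lambda^{2k_l}$. We may therefore take $M_l=s\Lambda^{2k_l}\prod_{i=l+1}^ht_{i,l}$. Write $k=k_l$. Using $\prod_{i=l+1}^hR_i=R_l/R_h$ and $8/\Lambda\le\Lambda^{-1/2}$, we obtain

$$
M_l\le s\Gamma\frac{R_l}{R_h}\Lambda^{2k}(8/\Lambda)^{k(k-1)/2}\le s\Gamma\frac{R_l}{R_h}\Lambda^{2k-k(k-1)/4}. \tag{7}
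$$

The last exponent is at most $5$, and $\log R_l=2^{k-1}\log R_h$. Hence $\log(e+M_l/s)\le2^{k_l}Y$.

*Sizes of the families.* At step $i$, partition $U_{i-1}$ into pieces contained in the sets $V_{i-1,l}$. Split a standard normal vector on $U_{i-1}$ accordingly, as $Z=\sum_{l<i}Z^{(l)}$. The coordinates of $\Sigma Z^{(l)}$ in $O_i$ have variances at most $\bar v=L/t_{i,l}$, and these variances have sum at most $L|V_{i-1,l}|\le\bar vM_l$. By (6) and $k_l=k_i+i-l$,

$$
E\|Z\|_*\le C\sum_{l<i}\left(\frac{sL2^{k_l}Y}{8^{i-l}g_i}\right)^{1/2}\le C\left(\frac{sL2^{k_i}Y}{g_i}\right)^{1/2}.
$$

By the dual Sudakov inequality, the net has log-cardinality at most $CsL(72q^2)^{k_i}Y/g_i$, with $C$ absolute. For large $C_0$, this is at most $sY\Lambda^{k_i}/g_i$. We may therefore take

$$
Q_l=\log p+sY\sum_{i=1}^l\Lambda^{k_i}/g_i.
$$

*Proof of (ii).* A maximum is at least the geometric mean, so $g_i\ge R_i^{1/2}\Lambda^{3k_i}$. It follows that

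$$
LQ_l\le L\log p+2sYR_h^{-1/2}\Lambda^{-k_l}.
$$

Summing over $l$ gives the second bound.

For $i<l$ we have $R_i^{1/2}\ge R_l$, so $\sum_{1\le i<l}\Lambda^{k_i}/g_i\le1/R_l$. Also $\Lambda^{k_l}/g_l\le\Lambda^{2k_l}/R_l$ and $\log p\le s^{1/2}\le s/R_l$. Thus $Q_l\le3sY\Lambda^{2k_l}/R_l$. Combining this with (7), and again writing $k=k_l$, gives

$$
LQ_lM_l\le\frac{s^2Y\Gamma}{R_h}\Lambda^{1+4k-k(k-1)/4}\le\frac{s^2Y\Gamma}{R_h}\Lambda^{30-k}.
$$

The first bound follows from $\sum_{k\ge1}\Lambda^{-k/2}\le1$.

*Proof of (i).* By (2), the matrix $B=\{(a_+^2+a_-^2)I-\Sigma_{SS}\}/(2a_+a_-)$ has norm at most one, and $\Sigma_{SS}=a_+^2\{(1+q^{-2})I-2q^{-1}B\}$. Let $\mathcal T_i$ be the Chebyshev polynomials of the first kind, and put $v_i=\mathcal T_i(B)e_j$, extended by zero outside $S$. Then $\|v_i\|_2\le1$, $v_1=Bv_0$ and $v_i=2Bv_{i-1}-v_{i-2}$ for $i\ge2$. The Fourier series of the Poisson kernel gives

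$$
\Sigma_{SS}^{-1}e_j=(\lambda_-\lambda_+)^{-1/2}\Big(v_0+2\sum_{i\ge1}q^{-i}v_i\Big). \tag{8}
$$

Start the construction at $j$. At step $i$, let $x$ be the restriction of $v_{i-1}$ to $U_{i-1}$, and choose $\hat x$ with $\|x-\hat x\|_*\le\eta_i$. The set $S\setminus U_i$ has at most $s$ elements, lies in $O_i$ and avoids $V_{i,i}$. Therefore

$$
\|(\Sigma x)_{S\setminus U_i}\|_2\le\|x-\hat x\|_*+\|(\Sigma\hat x)_{S\setminus U_i}\|_2\le2\eta_i.
$$

Let $\Delta_i=\|(v_i)_{S\setminus U_i}\|_2$, so that $\Delta_0=0$, and put $\Delta_{-1}=0$. The sets $U_i$ increase and $x$ vanishes outside $U_i$. The recurrence for $v_i$ thus yields

$$
\Delta_i\le2\eta_i/(a_+a_-)+2\Delta_{i-1}+\Delta_{i-2}.
$$

Since $\eta_{i-1}\le\eta_i/6$, induction gives $\Delta_i\le4\eta_i/(a_+a_-)$. By (8), the norm of $\Sigma_{SS}^{-1}e_j$ outside $U_h$ is at most

$$
C\sum_{i\le h}q^{-i}(6q)^{-(h-i+1)}+C\sum_{i>h}q^{-i}\le Cq^{-h}.
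$$

This proves (i). ∎

### S4. Proof of Theorem 2

By invariance, take $\alpha=0$ and $\sigma=1$, so that $b=m+H^{\mathrm T}\varepsilon$. All probability limits below are uniform in the design and in $\theta$.

If $f$ is an $L^{1/2}$-Lipschitz function of a standard normal vector, then $\operatorname{var}(f)\le L$, and each tail of $f-Ef$ beyond $t$ has probability at most $\exp\{-t^2/(2L)\}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). This applies to $F_{V,\tau}(\kappa b)$ for $0<\kappa\le1$, because $F_{V,\tau}(z)$ is the distance from $z_V$ to a cube. We also use $\nu_\tau\le e^{-\tau^2/2}$, $\operatorname{pr}(|Z|>\tau)\le e^{-\tau^2/2}$ and $h_1=O(\log\log p)$.

*Type I error.* Under $H_0$, with probability tending to one, $\tilde\sigma\ge1$, and then $|z_k|\le|b_k|$ for every $k$. The probability that $\|b\|_\infty>2(\log p)^{1/2}$ is at most $1/p$. For a given $V\in\mathcal C_{h,l}$, inequality (5) with $b$ in place of $z$ has probability at most $\exp(-2Q_{h,l})$. A union bound shows that the Type I error is at most $o(1)+(h_1+1)^2/p=o(1)$.

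*Large marginal effects.* Suppose that $x=s^{-1/2}\|m_S\|_2\ge8(\log p)^{1/2}$. We have $\|H\theta\|_2^2=m_S^{\mathrm T}\Sigma_{SS}^{-1}m_S\le\|m_S\|_2^2/\lambda_-$. So, with probability tending to one,

$$
\|b\|_\infty\ge3x/4,\qquad\tilde\sigma\le2+Cx(s/n)^{1/2}.
$$

Since $s\log p=o(n)$, we get $2\tilde\sigma(\log p)^{1/2}\le x/2+o(x)$, and the test rejects.

If $R_0<\Lambda^{60}$, then $\psi\ge cs\log p$. In that case the theorem follows from $\|m_S\|_2\ge\lambda_-\|\theta\|_\infty$. From now on, assume that $R_0\ge\Lambda^{60}$ and $\|m_S\|_2<8(s\log p)^{1/2}$.

*Reduction to deterministic inequalities.* The variable $y^{\mathrm T}P_Xy$ is noncentral chi-squared with $n-d$ degrees of freedom and noncentrality $O(s\log p)=o(n^{1/2})$. Hence $1/\tilde\sigma\ge\kappa=1-2\zeta_n$ with probability tending to one, and then $F_{V,\tau}(z)\ge F_{V,\tau}(\kappa b)$.

Choose $j$ with $|\theta_j|=\|\theta\|_\infty$. For each $h\le h_1$, select the sets given by Lemma 2(i), and call their union $U^{(h)}$. These sets are nonrandom, and there are at most $(h_1+1)^2$ of them. For a selected $V\in\mathcal C_{h,l}$, write $\tau=\tau_h$, $Q=Q_{h,l}$ and $M=M_{h,l}$. With probability at least $1-p^{-2}$,

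$$
F_{V,\tau}(\kappa b)\ge\{EF_{V,\tau}^2(\kappa b)\}^{1/2}-3(LQ)^{1/2}.
$$

The test therefore rejects with probability tending to one, unless every selected set satisfies

$$
\{EF_{V,\tau}^2(\kappa b)\}^{1/2}\le(|V|\nu_\tau)^{1/2}+5(LQ)^{1/2}. \tag{9}
$$

It remains to show that (9) implies $\theta_j^2\le C\psi$.

*Marginal effects on the selected sets.* Let $f(x)=(|x|-\tau)_+^2$. For every real $t$,

$$
Ef\{\kappa(t+Z)\}-Ef(\kappa Z)\ge\max(0,\,t^2/4-2\tau^2). \tag{10}
$$

The left-hand side is even and convex in $t$ and vanishes at zero, so it is nonnegative. If $\tau=0$, it equals $\kappa^2t^2$. Otherwise $\tau\ge1$, and we use Jensen's inequality, $f(\kappa t)\ge\kappa^2t^2/2-\tau^2$ and $Ef(\kappa Z)\le1$.

By convexity and Gaussian integration by parts,

$$
Ef(\kappa Z)\ge\nu_\tau-(1-\kappa)E\{Zf'(Z)\}\ge\nu_\tau-4\zeta_ne^{-\tau^2/2}. \tag{11}
$$

Also $\zeta_n|V|\le C(QM)^{1/2}$, because $|V|\le\min(M,p)$ and $Q\ge\log p$. Squaring (9) and applying (10) and (11) gives, for any $S'\subseteq V$,

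$$
\|m_{S'}\|_2^2\le C\{|S'|\tau^2+e^{-\tau^2/4}(LQM)^{1/2}+LQ\}.
$$

Partition $S\cap U^{(h)}$ among the selected sets and apply Lemma 2(ii). This gives

$$
\|m_{S\cap U^{(h)}}\|_2^2\le Cs\,\Xi_h+C(h+1)L\log p, \tag{12}
$$

where

$$
\Xi_h=\tau_h^2+e^{-\tau_h^2/4}(Y_h\Gamma_h\Lambda^{30}/R_h)^{1/2}+Y_hR_h^{-1/2}.
$$

Suppose first that $h\le h_0$. With $k=h-i+1$, we have $R_i=R_h^{2^{k-1}}\ge\Lambda^{8k}$, so $\Gamma_h=1$ and $Y_h\le2\log R_h$. Since $\Lambda^{30}\le R_h^{1/2}$,

$$
\Xi_h\le CR_h^{-1/5}\le C\exp(-2^{h_0-h}). \tag{13}
$$

Now suppose that $h=h_0+\bar h$ with $\bar h\ge1$. If $k=h-i+1\ge2\bar h$, then

$$
\log R_i\ge60\cdot2^{k-1-\bar h}\log\Lambda\ge8k\log\Lambda.
$$

At most $2\bar h$ factors of $\Gamma_h$ therefore exceed one, and each is at most $\Lambda^{16\bar h}$. Thus $\log\Gamma_h\le32\bar h^2\log\Lambda$. Since $R_h<\Lambda^{60}$, we also have $Y_h\le95\bar h^2\log\Lambda$. It follows that $\log(Y_h\Gamma_h\Lambda^{30})\le157\bar h^2\log\Lambda\le\tau_h^2/2$, and so

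$$
\Xi_h\le C\bar h^2\log\Lambda. \tag{14}
$$

*Conclusion.* Assign each element of $S$ to the first $U^{(h)}$ that contains it, if there is one. By Lemma 2(i) and $\|w\|_2\le1/\lambda_-$, the vector $w$ in (4) has norm at most $Cq^{-h}$ on the $h$th part, and at most $Cq^{-h_1}$ on the unassigned part. The Cauchy–Schwarz inequality and (12) give

$$
|\theta_j|\le Cs^{1/2}\sum_{h=0}^{h_1}q^{-h}\Xi_h^{1/2}+C(L\log p)^{1/2}+Cq^{-h_1}(s\log p)^{1/2}.
$$

By (13) and (14), the sum is at most

$$
Cq^{-h_0}\Big\{\sum_{i\ge0}q^i\exp(-2^{i-1})+(\log\Lambda)^{1/2}\sum_{i\ge1}iq^{-i}\Big\}\le Cq^{-h_0}(\log\Lambda)^{1/2}.
$$

Since $q^{-h_1}\le q^{-h_0}/\log p$, we conclude that

$$
\theta_j^2\le Cq^{-2h_0}s\log\Lambda+CL\log p.
$$

Maximality of $h_0$ gives $2^{h_0}\ge\log s/(240\log\Lambda)$, so $q^{-2h_0}=2^{-\omega h_0}\le C(\log L/\log p)^\omega$. Finally, $L\le s^{1/120}$ implies $L\log p=o(\psi)$. Hence $\theta_j^2\le C\psi$, and the theorem holds with any larger constant. ∎

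### S5. Proof of Lemma 3

Fix $j\in S$, and let $W$ be diagonal with entries $e^{t|k-j|}$ for $k\in S$. The $(k,l)$ entry of $W\Sigma_{SS}W^{-1}-\Sigma_{SS}$ is at most $c_0\rho^{|k-l|}(e^{t|k-l|}-1)$ in absolute value. For a small $t>0$ depending only on $c_0$, $\rho$ and $\lambda_-$, all absolute row and column sums of this matrix are at most $\lambda_-/2$. Hence $\|W\Sigma_{SS}^{-1}W^{-1}\|_2\le2/\lambda_-$.

Applying this matrix to $e_j$ gives $|w_k|\le2\lambda_-^{-1}e^{-t|k-j|}$, so $\|w\|_1\le C'$. The result follows from (4). ∎
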